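# Approximation Thresholds for Robust Routing in Changing Topologies

Claude

*Autonomous unpublished manuscript*

**Résumé** Berthomé, Gastal et Lisser ont établi la NP-complétude du routage dans une suite croissante de $s$ réseaux, avec coûts d'installation et de désinstallation. Nous étudions son approximabilité. Pour des coûts de transition constants, nous obtenons le seuil exact pour deux réseaux, si P ≠ NP. Sous l'hypothèse ETH et pour un coût d'installation non nul, nous obtenons aussi le seuil asymptotique en $s$, constante comprise.

**Abstract** Berthomé, Gastal and Lisser proved that routing in a growing sequence of $s$ networks, with installation and uninstallation costs, is NP-complete. They gave an $s$-approximation and asked about constant transition costs. We prove matching approximation bounds. Fix an installation cost $a\ge1$ and an uninstallation cost $b\ge0$, and let $R(s)=(1+b/a)\ln s/\ln\ln s$. Under the Exponential Time Hypothesis, the best polynomial-time ratio is asymptotically $R(s)$. More generally, it is $R(s)/(1+\beta)$ in time $N^{O((\ln s)^\beta)}$, where $N$ is the input size and $\beta\in[0,1]$ is rational. Unless P = NP, the constant $1/2$ reached at $\beta=1$ cannot be improved even for large fixed $s$. If P ≠ NP, the threshold is exactly $(a+2b)/(a+b)$ for two networks, and exactly $s$ for fixed $s$ when only uninstallation is charged. All lower bounds hold when the first network is a path.

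## 1 Introduction

When links are added to a network, an operator must weigh the benefit of a shorter route against the price of moving to it. Berthomé, Gastal and Lisser [3] modelled this choice by the problem of Robust Routing in Changing Topologies ($RRCT$). One path is chosen in each of $s$ nested digraphs, called scenarios, and arcs are charged when they are used, installed or uninstalled. The main theorem of [3] states that the problem is NP-complete, even with two scenarios of which the first is a path. Its proof uses transition costs of very different sizes, and the case of constant costs is left open. The same paper gives an $s$-approximation. We know of no better bounds for $RRCT$.

Three neighbouring models have been studied. In *incremental and recoverable* shortest path problems, a path may be modified within a hard budget. These problems are NP-hard and, in several variants, inapproximable [4, 12, 14]. In *multistage* optimization [11], solutions of successive instances should be similar. Fluschnik et al. [9] proved NP-hardness for paths in two snapshots, and Chimani et al. [5] approximated the largest overlap of successive shortest paths. In *temporal Steiner network* problems, one buys a subgraph serving $k$ demands at given times. Khodaverdian et al. [13] proved that ratio $k-\varepsilon$ is NP-hard to achieve. These lower bounds use hard budgets or arcs that disappear, and $RRCT$ has neither.

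Our results are summarized in Table 1. The lower bounds hold when every arc has installation cost $a$ and uninstallation cost $b$, and the first graph is a path. The upper bounds only require that, on each arc, uninstallation costs at most $b/a$ times as much as installation, which is no condition if $a=0$. For $a\ge 1$ we write

$$\Lambda=1+\frac ba,\qquad R(s)=\Lambda\,\frac{\ln s}{\ln\ln s}.$$

| Scenarios | Costs | Time | Threshold | Assumption | Proved in |
|---|---|---|---|---|---|
| $s=2$ | $b\ge1$ | polynomial | $\frac{a+2b}{a+b}\pm\varepsilon$ | P ≠ NP | Theorems 1, 4 |
| fixed $s\ge2$ | $a=0$, $b\ge1$ | polynomial | $s\pm\varepsilon$ | P ≠ NP | Theorem 1, [3] |
| fixed large $s$ | $a\ge1$ | polynomial | $(\frac12\pm\varepsilon)R(s)$ | P ≠ NP | Theorems 2, 5 |
| $s\to\infty$ | $a\ge1$ | $N^{O((\ln s)^\beta)}$ | $(\frac1{1+\beta}\pm\varepsilon)R(s)$ | ETH | Theorems 3, 5 |

**Table 1.** The ratio with $+\varepsilon$ is achievable and the ratio with $-\varepsilon$ is not. The numbers $a,b,\varepsilon$ and the rational $\beta\in[0,1]$ are fixed. ETH is the Exponential Time Hypothesis. The case $\beta=0$ is polynomial time.

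Section 2 gives the definitions. Section 3 proves the lower bounds and answers the question of [3] on constant costs. Section 4 presents the algorithms, and Section 5 lists what remains open.

## 2 The Routing Problem

### 2.1 Definition

An instance consists of digraphs $G_1\subseteq\dots\subseteq G_s$, two vertices $o\ne d$ joined by a path in $G_1$, and three functions $w,\iota,\delta:E\to\mathbb N$ on the arc set $E$ of $G_s$. They give the weight, the installation cost and the uninstallation cost, and extend additively to sets of arcs. The graphs are listed explicitly, and $N$ is the size of the input. Strict inclusions can be obtained by adding an isolated arc at each stage.

Paths are simple and are identified with their arc sets. A solution is a sequence $X=(X_1,\dots,X_s)$, where $X_t$ is an $o$–$d$ path of $G_t$. Its cost is

$$\varphi(X)=\sum_{t=1}^s w(X_t)+\iota(X_1)+\sum_{t=1}^{s-1}\big(\delta(X_t\setminus X_{t+1})+\iota(X_{t+1}\setminus X_t)\big).$$

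The problem $RRCT$ asks for a solution of minimum cost, denoted by opt. Its decision version is $RRCTd$.

Let $a,b$ be nonnegative integers. An instance is:

- **$(a,b)$-bounded** if $a\,\delta(e)\le b\,\iota(e)$ for every arc $e$;
- **$(a,b)$-restricted** if $\iota\equiv a$, $\delta\equiv b$ and $G_1$ is a simple path.

Every restricted instance is bounded. All algorithms are deterministic. Unless stated otherwise, asymptotic notation may depend on the fixed parameters.

### 2.2 Example

Let $G_1$ be the path $o,u,v,d$. The graph $G_2$ adds the path $o,x,d$, and $G_3$ adds the path $o,z,u$. Put $w(o,u)=6$, $w(o,x)=3$ and $\iota(u,v)=\delta(u,v)=1$, and let all other values be zero.

An optimal solution takes the lightest path at each stage. It pays $9$ in weight and $3$ in transitions, because $(u,v)$ is installed, removed and installed again. If $G_2$ also had a free arc $(x,u)$, the second path could keep $(u,v)$ in service and the cost would fall to $10$. Our first reductions make it hard to decide whether such a detour exists.

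## 3 Problem Complexity

### 3.1 Reduction to constant transition costs

It is convenient to build instances with rational data first. In a *skeleton*, each arc has a rational weight $w(e)\ge0$ and a rational *mass* $\mu(e)\ge0$. Its transition costs are $\iota=a\mu$ and $\delta=b\mu$, and its first graph is a simple path. Arcs of positive mass are called *trunks*.

**Lemma 1.** *Consider a skeleton with arc set $E$ and optimum* opt. *Let $B$ be a positive multiple of all denominators of its weights and masses. In time polynomial in $B$ and the size of the skeleton, one can build an $(a,b)$-restricted instance with the same $s$, whose optimum satisfies*

$$B\cdot\mathrm{opt}\le\mathrm{opt}'\le B\cdot\mathrm{opt}+(a+b)s|E|.$$

*Proof.* Multiply all weights by $B$. Replace each trunk $e$ by a path of $B\mu(e)$ arcs, which appears at the same stage as $e$ and carries the weight of $e$ on its first arc. Give every arc the transition costs $a$ and $b$.

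The solutions of the two instances correspond bijectively. Weights and the transition costs of trunks are multiplied by $B$. Each other arc contributes an additional amount between $0$ and $a+b$ per stage. □

### 3.2 A fixed number of scenarios

We reduce from the following NP-complete problem [10], which was also used for recoverable paths in [4].

**Two Disjoint Paths Problem** ($2DP$)
*Instance:* a digraph $D$ and distinct vertices $x,u,v,d$.
*Question:* are there vertex-disjoint paths from $x$ to $u$ and from $v$ to $d$?

By attaching new pendant terminals, we may assume that no arc of $D$ enters $x$ or $v$, and that none leaves $u$ or $d$. We may also assume that $D$ has a $v$–$d$ path $Z$, since otherwise the answer is no.

Split the stages into consecutive *phases* $1,\dots,k$ of lengths $n_1=1,n_2,\dots,n_k$, and choose rationals $\omega_1\ge\dots\ge\omega_k\ge0$. Add to $D$ a vertex $o$ and a trunk $(u,v)$. For each $j$, add a new vertex $z_j$ and a two-arc path called *entry $j$*. This path is $o,z_j,u$ for odd $j$ and $o,z_j,x$ for even $j$. Table 2 gives the remaining data. The first graph is the simple path formed by entry 1, the trunk and $Z$.

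| | entry $j$ | trunk | arcs of $Z$ | other arcs of $D$ |
|---|---|---|---|---|
| weight | $\omega_j$ in total | 0 | 0 | 0 |
| mass | 0 | 1 | 0 | 0 |
| appears at | start of phase $j$ | stage 1 | stage 1 | stage 2 |

**Table 2.** The skeleton built from $2DP$

Every $o$–$d$ path uses exactly one entry. If the entry is odd, the path contains the trunk. A path with an even entry can contain the trunk if and only if the $2DP$ instance is positive. This gives two facts.

- **(Y)** In a positive instance, $\mathrm{opt}\le a+\sum_j n_j\omega_j$. Indeed, one can use entry $j$ throughout phase $j$ and never remove the trunk.
- **(N)** In a negative instance, an $o$–$d$ path contains the trunk exactly when its entry is odd.

In this subsection, $s,a,b$ and the $\omega_j$ are constants. With $B=O(|E|)$, the error $(a+b)s|E|/B$ in Lemma 1 is below any prescribed positive constant. It therefore suffices to prove gaps for skeletons.

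**Theorem 1.** *Fix $s\ge2$, $a\ge0$, $b\ge1$ and $\varepsilon>0$. On $(a,b)$-restricted instances with $s$ scenarios, it is NP-hard to approximate $RRCT$ within*

$$\frac{(s-1)a+sb}{(s-1)a+b}-\varepsilon.$$

*This equals $\frac{a+2b}{a+b}-\varepsilon$ when $s=2$, and $s-\varepsilon$ when $a=0$.*

*Proof.* Take $k=2$, $\omega_1=b/(s-1)$ and $\omega_2=0$. By (Y), a positive instance has optimum at most $a+b/(s-1)$.

In a negative instance, a solution that always uses entry 1 costs $a+s\omega_1$. By (N), any other solution removes the trunk, and so costs at least $a+\omega_1+b$. Both amounts equal $a+sb/(s-1)$. □

Thus the $s$-approximation of [3] is optimal for general costs, unless P = NP. With more phases, we can force the trunk to be paid for repeatedly.

**Theorem 2.** *Fix integers $a\ge1$, $b\ge0$, $L\ge2$, $p\ge1$ and $s\ge2L^{2p}$. On $(a,b)$-restricted instances with $s$ scenarios, it is NP-hard to approximate $RRCT$ within any constant smaller than*

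$$\frac{1+p\Lambda}{1+2p\Lambda/L}.$$

*In particular, for every $\varepsilon>0$ and every sufficiently large fixed $s$, ratio $(\frac12-\varepsilon)R(s)$ is NP-hard to achieve.*

*Proof.* Take $k=2p+1$. For $j\le2p$, let $n_j=L^{j-1}$ and $\omega_j=(a+b)L^{-j}$. The last phase has $\omega_k=0$ and contains all remaining stages, so $n_k\ge L^{2p}$. By (Y), a positive instance has optimum at most

$$a+2p(a+b)/L=a(1+2p\Lambda/L).$$

Consider a solution of a negative instance. Call phase $j$ *fresh* if entry $j$ is used at one of its stages, and select one such stage. Phase 1 is fresh. If phase $j$ is not fresh, its paths have total weight at least $L^{j-1}\omega_{j-1}=a+b$.

Let $q$ be the number of phases that are not fresh. If $q\ge p$, the cost is already at least $a+p(a+b)$. Suppose $q<p$. The parities of $1,\dots,k$ form a binary word with $2p$ changes of letter, and deleting one letter from a binary word destroys at most two changes. By (N), the status of the trunk changes at least $2(p-q)$ times along the selected stages. So, after its first installation, the trunk is removed and reinstalled at least $p-q$ times. The cost is again at least

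$$a+q(a+b)+(p-q)(a+b)=a(1+p\Lambda).$$

For the last assertion, take

$$L=\lceil\Lambda\ln s\rceil,\qquad p=\left\lfloor\frac{\ln(s/2)}{2\ln L}\right\rfloor. \tag{1}$$

Then $2p\Lambda/L\le1/\ln L$ and $p=(\frac12+o(1))\ln s/\ln\ln s$. □

We can now answer the question of [3].

**Corollary 1.** *Fix $a,b\in\mathbb N$. With $\iota\equiv a$ and $\delta\equiv b$, problem $RRCTd$ is polynomial if $a=b=0$ and NP-complete otherwise. Hardness holds when $G_1$ is a path, with two scenarios if $b\ge1$ and with three if $b=0$.*

*Proof.* Membership in NP is clear. If $a=b=0$, take a shortest path in each graph. If $b\ge1$, use the reduction of Theorem 1.

If $b=0<a$, take three phases of one stage each, with $(\omega_1,\omega_2,\omega_3)=(2a,a,0)$. A positive instance has optimum at most $4a$. In a negative instance, using entries $1,2,3$ in this order has weight $3a$ and installs the trunk twice. Any other choice has weight at least $4a$ and installs it at least once. Hence the optimum is at least $5a$. □

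### 3.3 An unbounded number of scenarios

Theorem 2 forces a payment of $a+b$ every two phases. We now force almost the same payment in every phase, at the price of longer phases.

**Gap 2-CSP with soundness $\xi$**
*Instance:* an alphabet $\Sigma$ of size $n$ and $m$ constraints. A constraint $C$ consists of two distinct variables $x_C,y_C$ and a relation $\Gamma_C\subseteq\Sigma^2$.
*Question:* can all constraints be satisfied, or does every assignment satisfy at most $\xi m$ of them? One of the two cases is promised.

Bafna, Karthik and Minzer [1] proved under ETH that, for every fixed $\xi>0$, this parameterized problem requires an exponent $\kappa/(\log\kappa)^{O(1)}$ of $n$ on instances with $\kappa$ variables and $O(\kappa)$ constraints. We use the following weaker form.

**Fact 1** ([1]). *Assume ETH. For every $\xi>0$, $\theta<1$ and computable function $f$, Gap 2-CSP with soundness $\xi$ cannot be solved in time $f(m)\,n^{O(m^\theta)}$.*

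**Theorem 3.** *Assume ETH. Fix $a\ge1$, $b\ge0$, $\varepsilon>0$ and a rational $\beta\in[0,1]$. No algorithm running in time $N^{O((\ln s)^\beta)}$ has ratio at most $(\frac1{1+\beta}-\varepsilon)R(s)$ for all sufficiently large $s$, even on $(a,b)$-restricted instances.*

The encoding of assignments by paths below adapts the chains of bundles of Khodaverdian et al. [13]. In their model, arcs can disappear. Here old arcs remain, and we choose the weights and phase lengths so that relying on even one of them throughout a phase is expensive.

*Proof.* Fix a small rational $\gamma>0$ and take an instance of Gap 2-CSP with soundness $\gamma/4$. In a negative instance, any two assignments $g,g'$ satisfy

$$|\{C:(g(x_C),g'(y_C))\in\Gamma_C\}|\le\gamma m. \tag{2}$$

To see this, let each variable take its value from $g$ or $g'$, independently and with equal probability. Each constraint counted in (2) is then satisfied with probability at least $1/4$.

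*Construction.* Put

$$k=\lceil m^{1/(\beta+\gamma)}\rceil,\qquad M=2m+2,\qquad L=\lceil2\Lambda(k+1)M/\gamma\rceil.$$

There are phases $0,\dots,k$. Phase $j$ has $L^j$ stages, so $s=\sum_{j=0}^kL^j$.

For each constraint $C$ and each $(\sigma,\tau)\in\Gamma_C$, create a trunk $e(C,\sigma,\tau)$ of mass $1/m$ and weight $0$, on two new vertices. All other arcs are called *connectors* and have mass $0$. The connectors of phase $j$ appear at its first stage and have weight $2(a+b)L^{-j-1}$. The graph $G_1$ is the arc $(o,d)$, which is the only connector of phase 0. The trunks appear at the start of phase 1.

For odd $j$, the connectors of phase $j$ are defined as follows. List the variables that occur as some $x_C$ as $z_1,\dots,z_q$. Create new vertices $h_0,\dots,h_q$ and connectors $(o,h_0)$ and $(h_q,d)$. For each $i$, let $C_1,\dots,C_r$ be the constraints whose first variable is $z_i$. For each $\sigma\in\Sigma$:

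- take vertices $v_0=h_{i-1},v_1,\dots,v_r=h_i$, of which the inner ones are new;
- for each $l$ and each trunk $e(C_l,\sigma,\tau)$, add a connector from $v_{l-1}$ to its tail and one from its head to $v_l$.

For even $j\ge2$, do the same with the second variables $y_C$ and their values $\tau$.

For $j\ge1$, let $D_j$ consist of the trunks and the connectors of phase $j$. In $D_j$, each trunk has exactly one incoming and one outgoing connector. Hence an $o$–$d$ path of $D_j$ chooses one value for each listed variable. It contains $M$ connectors and exactly one trunk per constraint, so its mass is $1$. For odd $j$, its trunks have the form $e(C,g(x_C),\cdot)$ for some assignment $g$. For even $j$, they have the form $e(C,\cdot,g'(y_C))$ for some assignment $g'$.

*Positive instances.* Let $g$ satisfy all constraints. Every $D_j$ has an $o$–$d$ path whose trunks are the arcs $e(C,g(x_C),g(y_C))$. Use this path throughout phase $j$. The trunks are installed once and never removed, so

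$$\mathrm{opt}\le a+(k+1)M\cdot\frac{2(a+b)}L\le(1+\gamma)a.$$

*Negative instances.* Fix a solution. Call phase $j\ge1$ *fresh* if one of its stages uses a path of $D_j$, and select one such stage. If phase $j$ is not fresh, each of its $L^j$ paths contains a connector of an earlier phase. The phase then pays at least $2(a+b)$ in weight.

Suppose phases $j$ and $j+1$ are both fresh. By (2), their selected paths share mass at most $\gamma$. Between the two selected stages, mass at least $1-\gamma$ is removed and mass at least $1-\gamma$ is installed. This costs at least $(1-\gamma)(a+b)$, and distinct values of $j$ involve distinct transitions.

There are $k-1$ pairs $(j,j+1)$ with $1\le j<k$, and each phase belongs to at most two of them. Therefore

$$\mathrm{opt}\ge(1-\gamma)(k-1)(a+b).$$

*Gap and running time.* Apply Lemma 1 with $B=mL^{k+1}s|E|\lceil\Lambda/\gamma\rceil$. Its additive error is at most $\gamma aB$. As $m\to\infty$, we have

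$$L=k^{1+\beta+\gamma+o(1)},\qquad \ln s=(1+o(1))\,k\ln L,\qquad \ln\ln s=(1+o(1))\ln k.$$

Thus $R(s)=(1+\beta+\gamma+o(1))\Lambda k$, and the gap between the two cases is at least

$$\frac{(1-\gamma)(k-1)\Lambda}{1+2\gamma}=\left(\frac{1-\gamma}{(1+2\gamma)(1+\beta+\gamma)}+o(1)\right)R(s).$$

For small enough $\gamma$ and all large $m$, this exceeds $(\frac1{1+\beta}-\varepsilon)R(s)$. An algorithm as in the statement would therefore separate the two cases. Bounded values of $m$ are handled by exhaustive search.

The instance is built in time $f_0(m)n^{O(1)}$ for a computable $f_0$, and $(\ln s)^\beta=m^{\beta/(\beta+\gamma)+o(1)}$. Choose $\theta$ with $\beta/(\beta+\gamma)<\theta<1$. The total time is $f(m)n^{O(m^\theta)}$ for a computable $f$, which contradicts Fact 1. □

## 4 Approximation Algorithms

### 4.1 A problem with two paths

Let $H\subseteq H'$ be digraphs such that $H$ contains an $o$–$d$ path. Let $c,w$ be nonnegative integer functions on the arcs, and let $\alpha,\alpha'$ be positive integers. We seek $o$–$d$ paths $P$ in $H$ and $P'$ in $H'$ that minimize

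$$F(P,P')=c(P\cup P')+\alpha\,w(P)+\alpha'w(P').$$

**Lemma 2.** *Let $K\ge1$ be an integer and let $0<\varepsilon\le1$. If $\alpha'\le K\alpha$, this problem has a $(1+\varepsilon)$-approximation running in time $N^{O(K/\varepsilon^2)}$, where $N$ is the size of its input.*

We show that, at a small loss, the shared arcs occur in a simple order, and then search a graph of configurations. The search is in the spirit of the token game of Feldman and Ruhl [7] and of the use of bounded cutwidth by Feldmann and Marx [8]. The averaging over distance levels is in the spirit of Baker [2].

*Proof.* Put $\eta=\varepsilon/2$ and $r=\lceil K/\eta^2\rceil$. Let $(P,P^\circ)$ be optimal, with value $F^*$.

*Step 1: rerouting.* Give the arcs the length $\ell=\alpha'w+\eta c$. Let $P'$ be an $\ell$-shortest $o$–$d$ path in the digraph $P\cup P^\circ$, and let $h(v)$ be the $\ell$-distance from $o$ to $v$ in this digraph. Since $H\subseteq H'$, the path $P'$ lies in $H'$. We have $P\cup P'\subseteq P\cup P^\circ$ and

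$$\alpha'w(P')\le\ell(P^\circ)\le\alpha'w(P^\circ)+\eta F^*.$$

Hence

$$F(P,P')\le(1+\eta)F^*. \tag{3}$$

*Step 2: good arcs.* For real $y$, let $\nu(y)$ be the number of arcs $(u,v)$ of $P$ with $h(u)\le y<h(v)$. Since $h(v)-h(u)\le\ell(u,v)$ on each such arc,

$$\int\nu(y)\,dy\le\ell(P)\le K\big(\alpha w(P)+c(P)\big)\le KF^*.$$

To each arc $e=(u,v)$ of $P'$ associate the interval $[h(u),h(v))$, whose length is $\ell(e)$. These intervals are disjoint and increase along $P'$. Call $e\in P\cap P'$ *good* if its interval contains a point $y$ with $\nu(y)\le r$. Let $A$ be the set of the other arcs of $P\cap P'$. Then $r\eta\,c(A)\le r\,\ell(A)\le KF^*$, so

$$c(A)\le\eta F^*. \tag{4}$$

Number the good arcs $e_1,\dots,e_q$ along $P'$. Now list them in their order along $P$. We claim that, for every $i$, the set $\{e_1,\dots,e_i\}$ forms at most $r+1$ maximal intervals of this list. We call these intervals *runs*.

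Choose $y$ in the interval of $e_i$ with $\nu(y)\le r$. The tail of $e_j$ has $h$-value at most $y$ exactly when $j\le i$. Take a run that does not end the list, and follow $P$ from the tail of its last arc to the tail of the next good arc. This subpath starts at a value at most $y$ and ends above $y$, so it contains an arc counted by $\nu(y)$. Different runs give arc-disjoint subpaths, and the claim follows.

*Step 3: the algorithm.* Let $\mathrm{dist}$ be the distance in $H$ for the length $c+\alpha w$, and let $\mathrm{dist}'$ be the distance in $H'$ for $c+\alpha'w$. A *configuration* consists of a vertex $v$ and a list of at most $r+4$ ordered pairs of vertices. There are three kinds of moves.

1. Replace $v$ by a vertex $v'$, at cost $\mathrm{dist}'(v,v')$.
2. For an arc $e=(v,v')$ of $H$, replace $v$ by $v'$ and insert the pair $(v,v')$ anywhere in the list, at cost $c(e)+(\alpha+\alpha')w(e)$.
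3. Replace two consecutive pairs $(x,y),(x',y')$ by $(x,y')$, at cost $\mathrm{dist}(y,x')$.

The algorithm finds a cheapest sequence of moves from $\big(o;(o,o),(d,d)\big)$ to $\big(d;(o,d)\big)$. This is a shortest path computation on $N^{O(r)}$ configurations.

Along any sequence of moves, maintain an $o$–$v$ walk in $H'$ and, for each listed pair $(x,y)$, an $x$–$y$ walk in $H$. Move 1 extends the first walk. Move 2 extends it by $e$ and also creates the walk consisting of $e$. Move 3 joins two walks. By induction, the amount paid is at least the $c$-cost of the union of all walks, plus $\alpha'$ times the weight of the first walk, plus $\alpha$ times the weight of the others. At the end we have two $o$–$d$ walks. Removing their cycles gives paths whose $F$-value is at most the amount paid.

It remains to exhibit a cheap sequence. For $i=1,\dots,q$, go to the tail of $e_i$ by move 1. Insert $e_i$ by move 2, at its place in the order of $P$, between $(o,o)$ and $(d,d)$. Then use move 3 at most twice, so that the list has one pair for each run of $\{e_1,\dots,e_i\}$, besides the two initial pairs. Finally go to $d$ and merge the remaining pairs. By the claim, the list never has more than $r+4$ pairs.

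Each good arc is paid for by one move 2. Deleting the good arcs cuts $P$ and $P'$ into subpaths, and each other move costs at most the length of a distinct one of these subpaths. By (3) and (4), the total is at most

$$c(P)+c(P')-\sum_{i=1}^q c(e_i)+\alpha w(P)+\alpha'w(P')=F(P,P')+c(A)\le(1+\varepsilon)F^*.\qquad\square$$

We apply Lemma 2 with $c=\iota+\delta$. Installing $P$, changing to $P'$ and finally removing $P'$ then costs exactly

$$\iota(P)+\delta(P\setminus P')+\iota(P'\setminus P)+\delta(P')=c(P\cup P'). \tag{5}$$

On an $(a,b)$-bounded instance with $a\ge1$, we have $c\le\Lambda\iota$.

### 4.2 Two scenarios

**Theorem 4.** *Fix $a,b\in\mathbb N$, not both zero, and $\varepsilon>0$. On $(a,b)$-bounded instances with two scenarios, $RRCT$ has a polynomial-time approximation of ratio $\frac{a+2b}{a+b}+\varepsilon$.*

*Proof.* Let an optimal solution have total installation cost $I$ and path weights $w_1,w_2$. Then $\mathrm{opt}\ge I+w_1+w_2$.

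The first candidate uses, at both stages, a shortest path of $G_1$ for the length $\iota+2w$. It costs at most $I+2w_1$. This settles the case $a=0$.

If $a\ge1$, the second candidate is given by Lemma 2 with $H=G_1$, $H'=G_2$, $\alpha=\alpha'=1$ and accuracy $\varepsilon'=\min(1,\varepsilon/2)$. By (5), it costs at most $(1+\varepsilon')(\Lambda I+w_1+w_2)$.

Average the two bounds with coefficients $1-1/\Lambda$ and $1/\Lambda$. The better candidate costs at most

$$(1+\varepsilon')\Big[\big(2-\tfrac1\Lambda\big)(I+w_1)+\tfrac1\Lambda w_2\Big]\le\big(2-\tfrac1\Lambda+\varepsilon\big)\,\mathrm{opt}.$$

Finally, $2-1/\Lambda=(a+2b)/(a+b)$. □

### 4.3 Many scenarios

We group the stages into blocks of geometrically growing length, as in the standard doubling method [6]. Two growth factors alternate. The factor inside a pair of blocks governs the running time, while the factor between pairs does not affect it.

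**Theorem 5.** *Let $a\ge1$, $b\ge0$ and $0<\varepsilon\le1$, and consider $(a,b)$-bounded instances.*

*(i) For integers $1\le K\le L$ with $L\ge2$, there is an algorithm running in time $(N+\log L)^{O(K/\varepsilon^2)}$ with ratio*

$$(1+\varepsilon)\max\Big\{L+1,\ \Lambda\Big(2+\frac{\ln s}{\ln(KL)}\Big)\Big\}.$$

*(ii) For fixed $a,b,\varepsilon$ and rational $\beta\in[0,1]$, there is an algorithm running in time $N^{O((\ln s)^\beta)}$ with ratio at most $(\frac1{1+\beta}+\varepsilon)R(s)$ for all sufficiently large $s$.*

*Proof.* (i) Define $n_1=1$, $n_{2i}=Kn_{2i-1}$ and $n_{2i+1}=Ln_{2i}$. Split the stages into consecutive nonempty blocks $T_1,\dots,T_k$, where $|T_j|=n_j$ for $j<k$ and $|T_k|\le n_k$. Let $H_j$ be the graph at the first stage of $T_j$, and put $p=\lceil k/2\rceil$. If $p\ge2$, the block $T_{2p-3}$ has its full length $(KL)^{p-2}$. Thus in all cases

$$p\le2+\frac{\ln s}{\ln(KL)}.$$

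For each $i\le k/2$, apply Lemma 2 to $H_{2i-1}\subseteq H_{2i}$ with $\alpha=n_{2i-1}$ and $\alpha'=n_{2i}$. Use the two resulting paths throughout $T_{2i-1}$ and $T_{2i}$ respectively. If $k$ is odd, use on $T_k$ a shortest path of $H_k$ for the length $c+n_kw$.

Passing from one of these $p$ groups to the next costs no more than removing the old path entirely and installing the new one. By (5), the cost of our solution is at most the sum of the $p$ objective values.

Let $X^*$ be optimal, with total weight $W$ and total installation cost $I$. Put $Y_1=X_1^*$. For $j\ge2$, let $Y_j$ be a lightest path among the $X^*_t$ with $t\in T_{j-1}$. The graphs are nested, so $Y_j$ lies in $H_j$. For $j\ge2$, we have $n_j\le Ln_{j-1}$ and hence

$$n_jw(Y_j)\le L\sum_{t\in T_{j-1}}w(X_t^*).$$

Therefore $\sum_jn_jw(Y_j)\le(L+1)W$. Every arc of every $Y_j$ is installed at least once by $X^*$, so any union of these paths has $c$-cost at most $\Lambda I$.

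The paths $Y_j$ are feasible in the $p$ subproblems. Our solution therefore costs at most

$$(1+\varepsilon)\big(p\Lambda I+(L+1)W\big).$$

Since $\mathrm{opt}\ge I+W$, this proves (i).

(ii) For large $s$, take $L=\lceil\ln s/(\ln\ln s)^2\rceil$ and $K=\lceil L^\beta\rceil$. Then

$$K=O((\ln s)^\beta),\qquad L+1=o(R(s)),\qquad \ln(KL)=(1+\beta+o(1))\ln\ln s.$$

Apply (i) with accuracy $\varepsilon/2$. □

For fixed $s$, the algorithm with $\beta=1$ is polynomial. It matches Theorem 2 and gives the third row of Table 1.

### 4.4 Relationship between the cost ratio and the threshold

In Table 1, $\Lambda$ is fixed before $s$ grows. The explicit bounds above also give the order of the threshold when the two are comparable.

**Corollary 2.** *Fix $s\ge16$, $a\ge1$ and $b\ge0$ with $\Lambda\le s$, and put*

$$\rho=\frac{\Lambda\ln s}{\ln(\Lambda\ln s)}.$$

*There is a polynomial-time $7\rho$-approximation on $(a,b)$-bounded instances with $s$ scenarios. Unless P = NP, there is no polynomial-time $\rho/22$-approximation, even on $(a,b)$-restricted instances.*

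*Proof.* Put $x=\Lambda\ln s$, so that $e<x\le s^2$ and $\rho=x/\ln x$. Then $\rho\ge e$, $\rho\ge\sqrt x$ and $\Lambda\le2\rho$. Apply Theorem 5(i) with $K=1$, $L=\lceil\rho\rceil$ and $\varepsilon=1/6$. The ratio is at most $\frac76\max\{\rho+2,\,2\Lambda+2\rho\}\le7\rho$.

For the lower bound, take $L$ and $p$ as in (1), so that $3\le L\le x^2$. If $p\ge1$, Theorem 2 excludes every ratio below $(1+p\Lambda)/2$. If $p=0$, we use the fact that every ratio below $\Lambda/2$ is excluded. This is trivial for $b=0$, and otherwise follows from Theorem 1 because $b/a\le s-1$. In both cases, every ratio below $(p+1)\Lambda/4$ is excluded, and

$$\frac{(p+1)\Lambda}4\ge\frac{\Lambda\ln(s/2)}{8\ln L}\ge\frac{3\rho}{64}>\frac{\rho}{22}.\qquad\square$$

## 5 Conclusion

The problem $RRCT$ is NP-hard for every pair of finite constant transition costs other than $(0,0)$. For a positive installation cost, its approximability depends on the ratio of uninstallation to installation cost. When this ratio is bounded, the guarantee improves from $s$ to $O(\log s/\log\log s)$. Under ETH, we have determined the leading constant for a range of running times from polynomial to quasi-polynomial.

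Several questions remain. For fixed $s\ge3$ and $a\ge1$, we do not know the exact threshold. It is also open whether the polynomial-time case of Theorem 3 follows from P ≠ NP alone. Finally, our reductions use directed cycles, so better ratios may be possible on acyclic networks.

## References

1. M. Bafna, Karthik C. S., and D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. In *Proc. STOC*, 2025.
2. B.S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.
3. P. Berthomé, L. Gastal, and A. Lisser. Robust routing in changing topologies. Research report, LRI, Université Paris-Sud.
4. C. Büsing. Recoverable robust shortest path problems. *Networks*, 59(1):181–189, 2012.
5. M. Chimani, N. Troost, and T. Wiedera. A general approach to approximate multistage subgraph problems. arXiv:2107.02581, 2021.
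6. M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News*, 37(4):115–126, 2006.
7. J. Feldman and M. Ruhl. The directed Steiner network problem is tractable for a constant number of terminals. In *Proc. FOCS*, pages 299–308, 1999.
8. A.E. Feldmann and D. Marx. The complexity landscape of fixed-parameter directed Steiner network problems. In *Proc. ICALP*, 2016.
9. T. Fluschnik, R. Niedermeier, C. Schubert, and P. Zschoche. Multistage s-t path: Confronting similarity with dissimilarity. arXiv:2002.07569, 2020.
10. S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2):111–121, 1980.
11. A. Gupta, K. Talwar, and U. Wieder. Changing bases: Multistage optimization for matroids and matchings. In *Proc. ICALP*, 2014.
12. M. Jackiewicz, A. Kasperski, and P. Zieliński. Recoverable robust shortest path problem under interval budgeted uncertainty representations. arXiv:2401.05715, 2024.
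13. A. Khodaverdian, B. Weitz, J. Wu, and N. Yosef. Steiner network problems on temporal graphs. arXiv:1609.04918, 2016.
14. E. Nasrabadi and J.B. Orlin. Robust optimization with incremental recourse. arXiv:1312.4075, 2013.
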